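# Extended Stochastic Gradient MCMC without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Summary

The extended stochastic gradient Langevin dynamics algorithm of Song et al. (2020) uses mini-batches to sample posteriors with latent variables. Its convergence theorem needs strong log-concavity, inner chains of growing length and, for model probabilities, a uniform gap between the two best models. We show that the algorithm has a bias that no inner chain can remove, and we correct it. For smooth models, a log-Sobolev or Poincaré inequality for the continuous marginal, together with mixing of the latent chain, then gives convergence to the joint posterior in total variation. The data set and the inner chain length may be fixed, and no gap is needed. The cost is polylogarithmic in the inverse accuracy, and the number of latent updates carries no dimension factor. A lower bound shows that the cost is optimal up to logarithms when subsampling noise dominates.

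## 1. Introduction

Variable selection and missing data problems involve a continuous parameter $\theta\in\mathbb R^p$ and a latent variable $\gamma$ for which no gradient is available. Work relevant to sampling such posteriors from mini-batches falls into four groups.

Stochastic gradient methods (Welling & Teh, 2011) have a detailed theory in fixed dimension (Dalalyan & Karagulyan, 2019; Paulin & Whalley, 2026). Mini-batch acceptance tests (Korattikara et al., 2014; Zhang et al., 2020) and Bernoulli factories (Gonçalves et al., 2017) implement single transitions, but leave the mixing of the joint chain to be established separately. Trans-dimensional piecewise deterministic samplers (Chevallier et al., 2023; Bierkens et al., 2023) are exact, but were introduced without non-asymptotic cost bounds. Mixing results for Gibbs-type chains (Ascolani et al., 2024; Qin, 2023; Qin et al., 2023) concern full-data transitions.

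Two results are closest to ours. One is Theorem 1 of Song et al. (2020), reviewed in §2. The other is that of Chen et al. (2026), who sample an $L$-smooth target with log-Sobolev constant $\alpha$ using $\tilde O(\sigma_1^2/\alpha+\kappa p^{1/2})$ stochastic gradients. Here $\kappa=L/\alpha$, $\sigma_1$ is the size of the gradient noise, and $\tilde O$ hides logarithms. Their method applies to the marginal of $\theta$ if gradients are computed from fresh, converged latent chains. The latent draw, however, adds noise of variance up to order $Lp$. If the latent chain needs $\tau$ steps to mix, their bound therefore calls for about $\kappa p\tau$ latent updates, and it does not address how to subsample them.

This paper reduces the number of latent updates to $\tilde O(\kappa\tau)$ and performs them on mini-batches. The total number of observations read is

$$\tilde O\{\sigma_1^2/\alpha+\kappa p^{1/2}+\kappa\tau(1+\sigma_2^2)\},$$

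where $\sigma_2$ is the relative noise in a log acceptance ratio. Neither noise term can be improved. The main tool is an entropy inequality that holds on an arbitrary latent space.

## 2. A Brief Review of Extended Stochastic Gradient Langevin Dynamics

Let $\gamma$ range over a standard Borel space $\mathcal S$ with a $\sigma$-finite reference measure. Given $N$ observations, write the posterior as

$$\pi(\theta,\gamma)\propto e^{-U(\theta,\gamma)},\qquad U=u_0+\sum_{i=1}^N u_i,$$

where the real-valued term $u_i$ belongs to observation $i$. Let $\pi_*\propto e^{-F}$ be the marginal of $\theta$, and let $\pi_\theta$ be the conditional law of $\gamma$. All gradients are with respect to $\theta$.

At each iteration, Song et al. (2020) draw $n$ observations and replicate them to size $N$. They simulate $m$ values of $\gamma$ given the replicated data, average the corresponding gradients, and take a Langevin step of size $\epsilon$.

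Their Theorem 1 assumes moment bounds and condition (A.1), that $F$ is strongly convex and smooth with both constants of order $N$. It also needs $n\gg p$, $m\gg p^{1/2}$ and $\epsilon\ll 1/N$. As $N$ and the number of iterations grow, it gives convergence of $\theta$ in the Wasserstein distance $W_2$ and convergence of averages of Lipschitz functions. The stated limiting error is

$$O\big[p^{1/2}/m+(\epsilon p)^{1/2}+\{\epsilon Np/(mn)\}^{1/2}\big].\tag{1}$$

Convergence of model frequencies needs a further condition (A.4): uniformly in $\theta$, the best model leads all others in average log-likelihood by a fixed margin.

Three difficulties remain. Under (A.1) the posterior has spread $(p/N)^{1/2}$, so (1) resolves it only when $m\gg N^{1/2}$. Condition (A.4) fails in variable selection on $\mathbb R^p$, because all models have the same likelihood at $\theta=0$. Finally, integrating out a shared latent variable is nonlinear in the log-likelihood, so the mini-batch gradient is biased even when $m=\infty$. Section 4 shows that (1) omits this bias.

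## 3. A Corrected Extended Stochastic Gradient Algorithm

We keep $\gamma$ from one iteration to the next and study the joint law. Throughout, $\mathcal D$ is either the Kullback–Leibler divergence KL or the $\chi^2$ divergence, and $C,c$ are positive absolute constants.

Conditions (B.1)–(B.4) are stated in the Appendix. Condition (B.1) is $L$-smoothness of $U$ in $\theta$. Condition (B.2) asks that $F$ have curvature at least $-L$, and that $\pi_*$ satisfy a log-Sobolev inequality (for KL) or a Poincaré inequality (for $\chi^2$) with constant $\alpha$.

**Lemma 1.** *Assume (B.1), (B.2) and $L\epsilon\le1/9$. Let $\nu$ be a law of $(\theta,\gamma)$ with $\mathcal D(\nu\|\pi)<\infty$. Under both $\nu$ and $\pi$, let $y=\theta+\epsilon^{1/2}\xi$ with $\xi\sim N(0,I_p)$ independent. With superscripts denoting marginals, put*

$$I_1=\mathcal D(\nu\|\pi)-\mathcal D(\nu^{y,\gamma}\|\pi^{y,\gamma}),\qquad I_2=\mathcal D(\nu\|\pi)-\mathcal D(\nu^{\theta}\|\pi_*).$$

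*Then $\mathcal D(\nu\|\pi)\le 21\{I_1/(\alpha\epsilon)+\kappa I_2\}$.*

Thus any discrepancy from the posterior is reduced either by blurring $\theta$ or by refreshing $\gamma$, at rates that do not involve $p$ or $\mathcal S$.

Let $Q$ be a proposal kernel on $\mathcal S$, symmetric with respect to the reference measure. For a proposal $\gamma'$, put $\Delta=U(\theta,\gamma')-U(\theta,\gamma)$. Let $P_\theta$ be the full-data Barker kernel, which accepts with probability $1/(1+e^\Delta)$. Condition (B.3) says that $P_\theta^m$ contracts $\mathcal D$ by a factor $1-\omega$. We write $\tau=m/\omega$.

Condition (B.4) bounds the errors of unbiased single-observation estimates of $\nabla U$ and $\Delta$ by $\sigma_1$ and $\sigma_2(1+|\Delta|)$, where $\sigma_1,\sigma_2$ may depend on the point queried. An example is $\nabla u_0+N\nabla u_i$ with $i$ uniform.

Choose nondecreasing integers $\ell_t\ge2$ and nonincreasing step sizes $\epsilon_t$, and define $r_t,\lambda_t$, according to

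$$L\epsilon_t\le\frac{1}{20\{\ell_t(p+\ell_t)\}^{1/2}},\qquad r_t=\frac{L\epsilon_t}{\omega+L\epsilon_t},\qquad \frac1{\lambda_t}=21\Big(\frac1{\alpha\epsilon_t}+\frac\kappa\omega\Big).\tag{2}$$

We drop the index $t$ within an iteration. Every occurrence of $\hat g$ or $\hat\Delta$ below is a fresh mini-batch estimate of $\nabla U$ or $\Delta$, with respective batch sizes

$$n_1=1+\lfloor 12000\,\ell^4\epsilon\sigma_1^2\rfloor,\qquad n_2=1+\lfloor 3000\,\ell^5\sigma_2^2\rfloor.\tag{3}$$

A batch larger than $N$ may be replaced by the exact value.

We use the rejection routine of Chen et al. (2026), denoted $\mathcal R(\varrho,W)$. It draws $x\sim\varrho$, $J\sim\text{Poisson}(2)$, and conditionally independent copies $W_1,\dots,W_J$ of a variable $W$ whose law depends on $x$. It returns $x$ with probability $\prod_{j\le J}(1+\bar W_j)/2$, where the bar denotes clipping to $[-1,1]$. Otherwise it starts again.

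**Algorithm 1.** At iteration $t$, perform step (i) with probability $r_t$, and step (ii) otherwise.

(i) *(Updating $\gamma$.)* Repeat the following $m$ times.

- Draw $\gamma'\sim Q(\gamma,\cdot)$ and store a pilot estimate $\tilde\Delta=\hat\Delta$.
- If $|\tilde\Delta|>2\ell$, move to $\gamma'$ exactly when $\tilde\Delta<0$.
- Otherwise run $\mathcal R$ with $\varrho=\text{Bernoulli}\{1/(1+e^{\tilde\Delta})\}$ and $W=x(\tilde\Delta-\hat\Delta)$, and move if it returns $1$.

(ii) *(Updating $\theta$.)* Put $a=(\epsilon\ell)^{-1/2}/20$ and $b=\arcsin 1$, and draw $y\sim N(\theta,\epsilon I_p)$.

- Let $k$ be the least integer with $\|\hat g(\theta)+(\theta-y)/\epsilon\|+a\le20^ka/4$.
- Set $v_0=\theta$ and $v_{j+1}=y-\epsilon\hat g(v_j)$ for $j<k$. Put $v=v_k$.
- Run $\mathcal R$ with $\varrho$ the law of $(\xi_1,\xi_2)\sim N(0,I_{2p})$ and
$$W=-b\Big\langle\hat g(x_\phi)+\frac{v-y}{\epsilon},\frac{dx_\phi}{d\phi}\Big\rangle,\qquad x_\phi=v+\epsilon^{1/2}(\xi_1\sin\phi+\xi_2\cos\phi),\qquad\phi\sim\text{Unif}[0,b].$$
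- Set $\theta=v+\epsilon^{1/2}\xi_1$.

Step (ii) is the proximal sampler of Lee et al. (2021), implemented essentially as in Chen et al. (2026). Step (i) combines early stopping, as in Korattikara et al. (2014), with a Bernoulli factory for Barker's rule, an idea of Gonçalves et al. (2017).

Let $\nu_t$ be the law of $(\theta^{(t)},\gamma^{(t)})$, and put $\mathcal D_0=\mathcal D(\nu_0\|\pi)$ and $\delta_t=Cm\sum_{s\le t}e^{-\ell_s/2}$.

**Theorem 1.** *Assume (B.1)–(B.4). The following hold for every $N$, $p$ and $m\ge1$.*

*(i) For all $t$, $\ \|\nu_t-\pi\|_{\rm TV}\le\mathcal D_0^{1/2}e^{-t\lambda_t/2}+\delta_t$.*

*(ii) For every $\rho\in L^2(\pi)$ and $x>0$,*

$${\rm pr}\Big\{\Big|\frac1T\sum_{s=t+1}^{t+T}\rho(\theta^{(s)},\gamma^{(s)})-\pi(\rho)\Big|>x\Big\}\le\frac{4\,{\rm var}_\pi(\rho)}{\lambda_{t+T}Tx^2}+\mathcal D_0^{1/2}e^{-t\lambda_t/2}+\delta_{t+T}.$$

*(iii) Let $\ell_t=\ell_1+\lceil4\log t\rceil$, let $\epsilon_t$ be a fixed fraction of its bound in (2), and let $\nu_0\ll\pi$. Then $\|\nu_t-\pi\|_{\rm TV}\to0$, and averages of any $\rho\in L^2(\pi)$ have error $O_p\{(\log T/T)^{1/2}\}$. In particular, for every measurable set of models $A$,*

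$$\frac1T\sum_{t=1}^TI(\gamma^{(t)}\in A)-\pi(\gamma\in A)=O_p\{(\log T/T)^{1/2}\}.$$

In comparison with Theorem 1 of Song et al. (2020), condition (A.1) is weakened to (B.2) and condition (A.4) is removed. So are the requirements $N\to\infty$, $m\gg p^{1/2}$ and $n\gg p$, the batch sizes being set by (3) instead. Any $m$ for which the latent chain contracts is allowed; a uniform spectral gap suffices for $m=1$. Wasserstein bounds also follow: after projection onto the ball of radius $R$, the law of $\theta^{(t)}$ is within $W_2$ distance $2R\|\nu_t-\pi\|_{\rm TV}^{1/2}+\{E_\pi(\|\theta\|-R)_+^2\}^{1/2}$ of $\pi_*$.

Condition (B.3) plays the role of the inner-chain mixing that their proof uses implicitly, and (B.4) that of their moment bounds. Condition (B.1) is additional. It holds in their linear and logistic regression examples.

**Theorem 2.** *Assume (B.1)–(B.4) with constant $\sigma_1,\sigma_2$.*

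*(i) Let $0<\delta\le1/2$, $H={\rm KL}(\nu_0\|\pi)$, $\Lambda=\log(2+\mathcal D_0/\delta^2)$ and $\ell_t\equiv\ell=\lceil C\log\{2(p+H)\kappa\tau\Lambda/\delta\}\rceil$. Use the largest step size allowed by (2), and replace $k$ by $\min(k,\ell)$. After $\lceil\Lambda/\lambda\rceil$ iterations the total variation error is at most $2\delta$. The expected number of latent updates is at most $42\kappa\tau\Lambda$, and the expected number of observations read is at most*

$$C\ell^5\Lambda\{\sigma_1^2/\alpha+\kappa p^{1/2}+\kappa\tau(1+\sigma_2^2)\}.$$

*(ii) Let $\kappa\ge2$ and $\tau\ge C$. Consider any algorithm that knows $\nu_0$ and learns about $U$ only through fresh unbiased estimates satisfying (B.4). It may query $\nabla U$ anywhere, and $\Delta$ at any $(\theta,\gamma,\gamma')$ with $\gamma'$ in the support of $Q(\gamma,\cdot)$. Suppose its total variation error is at most $0.1$ whenever (B.1)–(B.4) hold with $\mathcal D=\chi^2$ and $\mathcal D_0\le2$. Then its worst-case expected number of queries is at least*

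$$c(\sigma_1^2/\alpha+\kappa\tau\sigma_2^2).$$

On the class in (ii), the two bounds agree up to logarithms whenever $\sigma_1^2\ge Lp^{1/2}$ and $\sigma_2\ge1$. When $\mathcal D={\rm KL}$, the upper bound depends only polylogarithmically on the initial divergence, so no warm start is needed.

### 3.1. Bayesian Variable Selection

Following Song et al. (2020), let $\gamma\in\{0,1\}^p$ and let the regression coefficients be the elementwise product $\beta=\theta*\gamma$. Let $Q$ flip a uniformly chosen coordinate.

The conditions allow any degree of model uncertainty. Take linear regression with design $Z^{T}Z=NI_p$, response $Y$, unit noise variance, independent inclusion priors and $N(0,1)$ slabs. Give an excluded coordinate the prior $N\{(Z^TY)_j/(N+1),1/(N+1)\}$, which does not affect the posterior of $\beta$. Then $U$ is $(N+1)\|\theta-Z^TY/(N+1)\|^2/2$ plus an affine function of $\gamma$. Hence (B.1)–(B.3) hold for every $Y$, with $\kappa=m=1$ and $\tau=p$.

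For other designs, global conditions on the marginal such as (A.1) or (B.2) can fail. The next result does without them.

**Theorem 3.** *Let $\mathcal S$ be finite and $Q$ irreducible. Assume (B.1), (B.4) and that each $U(\cdot,\gamma)$ is $\alpha$-strongly convex. Let $\bar\omega>0$ be the spectral gap of the chain $\int P_\theta(\gamma,\gamma')\pi(d\theta\mid\gamma)$. With $m=1$ and $r_t=1/2$, all parts of Theorem 1 hold with $\mathcal D=\chi^2$ and $\lambda_t=\alpha\bar\omega\epsilon_t/8$.*

This covers linear and logistic regression with Gaussian priors on $\theta$, for every design and signal strength.

Control variates (Baker et al., 2019) can make the batches small. Suppose $u_i=\psi_i(z_i^T\beta)$ with $|\psi_i''|\le1$ and $|z_{ij}|\le1$, and take $L\ge N$. One pass through the data moves the tangents of all the $u_i$ at a pilot value $\hat\beta$ into $u_0$. By the mean value theorem, (B.4) then holds with

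$$\sigma_1=N|\gamma|^{1/2}\|\beta-\hat\beta\|_1,\qquad\sigma_2=N|\theta_j|(\|\beta-\hat\beta\|_1+|\theta_j|),$$

where $j$ is the flipped coordinate and $|\gamma|$ the model size. Wherever $\|\beta-\hat\beta\|_1$ and $|\theta_j|$ are at most $RN^{-1/2}$, we get $n_1=O(1+\ell^4|\gamma|R^2)$ and $n_2=O(1+\ell^5R^4)$, with no factor of $N$.

### 3.2. Missing Data

Let $\gamma=(\vartheta_1,\dots,\vartheta_N)$ collect the missing values, with $\vartheta_i$ entering only $u_i$. Let $Q$ change one uniformly chosen $\vartheta_i$. Then one observation gives $\Delta$ exactly, so $\sigma_2=0$.

Suppose the kernel for each $\vartheta_i$ contracts $\mathcal D$ by $1-\omega_0$. Since $\pi_\theta$ is a product measure, tensorization of entropy or variance gives (B.3) with $m=1$ and $\omega=\omega_0/N$. By Theorem 2, each missing value needs only $O(\kappa\Lambda/\omega_0)$ updates on average over the entire run.

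## 4. An Illustrative Example

This example shows why the original algorithm has to be changed. Consider $Y_i=\theta\gamma+\varepsilon_i$ with standard normal errors. Let $\gamma$ be uniform on $\{0,1\}$ a priori, with $\theta\mid\gamma=1\sim N(0,1)$ and $\theta\mid\gamma=0\sim N\{0,1/(N+1)\}$. Suppose half of the responses equal $1$ and half equal $-1$.

Then $\pi_*=N\{0,1/(N+1)\}$ and $\pi(\gamma=1)=1/\{1+(N+1)^{1/2}\}$. Conditions (A.1)–(A.3) of Song et al. (2020) hold, and (B.1)–(B.3) hold with $\kappa=\tau=1$.

**Proposition 1.** *Run the algorithm of Song et al. (2020) at temperature one, subsampling with replacement, with exact conditional draws of $\gamma$ and any $m$. Let $t\to\infty$ and then $\epsilon\to0$. If $n\to\infty$ and $n\log N/N\to0$, the limiting law of $\theta$ is eventually at $W_2$ distance at least $cn^{-1/2}$ from $\pi_*$, and the limiting frequency of $\gamma=1$ tends to $1/2$.*

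The error in $\theta$ is thus at least of order $(N/n)^{1/2}$ posterior standard deviations, and a model of vanishing posterior probability is visited half of the time. This contradicts the rate (1) and shows that (A.4) cannot simply be dropped for that algorithm. It does not contradict the qualitative statement that $W_2\to0$ as $n\to\infty$.

## 5. Discussion

Under the stated conditions, a latent variable adds a single term to the cost of fixed-dimensional stochastic gradient sampling, and that term is optimal up to logarithms. The lower bound concerns black-box noisy queries, so methods that exploit a particular likelihood may do better. We make no optimality claim for the term $\kappa p^{1/2}$, and we do not bound $\tau$ or $\bar\omega$ for general designs. The constants and logarithmic powers in (2) and (3) were chosen for ease of proof, not as tuning advice.

## Appendix

### A.1. Conditions

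(B.1) For every $\gamma$, $\nabla U(\cdot,\gamma)$ is $L$-Lipschitz.

(B.2) The function $F+L\|\theta\|^2/2$ is convex. For some $\alpha\in(0,L]$ and all smooth $f$, we have ${\rm Ent}_{\pi_*}(f^2)\le(2/\alpha)\pi_*(\|\nabla f\|^2)$ if $\mathcal D={\rm KL}$, and ${\rm var}_{\pi_*}(f)\le\alpha^{-1}\pi_*(\|\nabla f\|^2)$ if $\mathcal D=\chi^2$.

(B.3) For some $\omega\in(0,1]$, all $\theta$ and all laws $\mu$ on $\mathcal S$, $\ \mathcal D(\mu P_\theta^m\|\pi_\theta)\le(1-\omega)\mathcal D(\mu\|\pi_\theta)$.

(B.4) For known functions $\sigma_1(\theta,\gamma)$ and $\sigma_2(\theta,\gamma,\gamma')$ and all $q\ge2$, the errors of the unbiased single-observation estimates of $\nabla U$ and $\Delta$ have $L^q$ norms at most $q\sigma_1$ and $q\sigma_2(1+|\Delta|)$.

By the Bakry–Émery criterion, (A.1) implies (B.2). The Barker kernel is positive semidefinite, being a Gibbs update on the unordered pair $\{\gamma,\gamma'\}$. Hence a uniform spectral gap $\omega$ gives the $\chi^2$ form of (B.3) with $m=1$.

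We use two known facts.

(F1) If $\mu'$ is $\alpha'$-strongly log-concave, then $W_2^2(\mu,\mu')\le2\,{\rm KL}(\mu\|\mu')/\alpha'$ (Otto & Villani, 2000).

(F2) If $\mu'$ satisfies the functional inequality in (B.2), then convolving both $\mu$ and $\mu'$ with $N(0,\epsilon I_p)$ divides $\mathcal D(\mu\|\mu')$ by at least $1+\alpha\epsilon$. This is the forward step in Chen et al. (2022); see also Klartag & Ordentlich (2025).

### A.2. Proof of Lemma 1

First let $\mathcal D={\rm KL}$. For any law $\mu$ on $\mathcal S$ and any $s>0$, we claim that

$${\rm KL}(\mu\|\pi_{\theta'})\le(1+1/s){\rm KL}(\mu\|\pi_\theta)+(1+s)L\|\theta-\theta'\|^2.\tag{4}$$

Fix $\gamma$ and put $h(\theta)=-\log\pi_\theta(\gamma)=U(\theta,\gamma)-F(\theta)+\text{const}$. By (B.1) and (B.2), $h-L\|\cdot\|^2$ is concave. With $\theta''=\theta-s(\theta'-\theta)$, this gives

$$(1+s)h(\theta)\ge sh(\theta')+h(\theta'')-s(1+s)L\|\theta-\theta'\|^2.$$

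We may assume that $\mu$ has a density. Add $(1+s)\log\mu(\gamma)$ to both sides, integrate against $\mu$, and discard ${\rm KL}(\mu\|\pi_{\theta''})\ge0$. This proves (4).

With expectations over $y$ taken under $\nu$, define

$$M=E\,{\rm KL}\{\nu(d\theta\mid y)\|\pi(d\theta\mid y)\},\qquad G=E\,{\rm KL}\{\nu(d\gamma\mid y)\|\pi(d\gamma\mid y)\}.$$

Under both laws, $y$ and $\gamma$ are independent given $\theta$. The chain rule for $(\theta,\gamma)$ given $y$, applied in both orders, therefore gives $M+I_2=G+I_1$.

For each $y$, let $(\theta,\theta')$ be a $W_2$-optimal coupling of $\nu(d\theta\mid y)$ and $\pi(d\theta\mid y)$. Joint convexity of KL gives $G\le E\,{\rm KL}\{\nu(d\gamma\mid\theta)\|\pi_{\theta'}\}$. The law $\pi(d\theta\mid y)$ is $(1/\epsilon-L)$-strongly log-concave. So (4) and (F1) yield

$$G\le(1+1/s)I_2+(1+s)\zeta M,\qquad\zeta=\frac{2L\epsilon}{1-L\epsilon}\le\frac14.$$

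Choose $1+s=1/(2\zeta)$, so that $1/s\le4\zeta\le9L\epsilon$. Then

$$M\le2I_1+18L\epsilon I_2.\tag{5}$$

The derivation of (5) did not use the log-Sobolev inequality for $\pi_*$.

By the chain rule, $M=\mathcal D(\nu^\theta\|\pi_*)-\mathcal D(\nu^y\|\pi^y)$. Hence (F2) gives

$$\mathcal D(\nu\|\pi)=\mathcal D(\nu^\theta\|\pi_*)+I_2\le\frac{1+\alpha\epsilon}{\alpha\epsilon}M+I_2.\tag{6}$$

Since $\alpha\epsilon\le1/9$ and $\kappa\ge1$, (5) and (6) prove the lemma for KL.

For $\chi^2$, apply (5) to $(1+sf)\pi$ with $f$ bounded and centred, and let $s\to0$. The second-order terms give

$$E\,{\rm var}\{E(f\mid\theta)\mid y\}\le2E\,{\rm var}(f\mid y,\gamma)+18L\epsilon\,E\,{\rm var}(f\mid\theta)$$

under $\pi$, and this extends to $f\in L^2(\pi)$ by density. For $f=d\nu/d\pi$ it is (5) with $M=\chi^2(\nu^\theta\|\pi_*)-\chi^2(\nu^y\|\pi^y)$. Inequality (6) again follows from (F2). ∎

### A.3. Proof of Theorem 1

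Write $\eta=e^{-\ell}$. Define the *ideal chain* by using $P_\theta^m$ in step (i), and by drawing $\theta$ exactly from $\pi(d\theta\mid y,\gamma)$ in step (ii). It leaves $\pi$ invariant.

**Lemma 2.** *Let $w(x)=E(W\mid x)$. If $Ee^{2w}\le e^2$ and $E(|W|-1)_+\le2\eta$ for $x\sim\varrho$, then the output of $\mathcal R(\varrho,W)$ is within total variation $2e^2\eta^{1/2}$ of the law proportional to $e^w\varrho$. In all cases, $\mathcal R$ uses at most $2e^2$ copies of $W$ on average.*

*Proof.* Put $\bar w=E(\bar W\mid x)$. The Poisson generating function shows that $x$ is accepted with probability $e^{\bar w-1}\ge e^{-2}$. The output law is thus proportional to $e^{\bar w}\varrho$, and Wald's identity gives the cost.

The distance in question is at most $E|e^w-e^{\bar w}|/Ee^{\bar w}$. We have $Ee^{\bar w}\ge e^{-1}$, $|e^w-e^{\bar w}|\le\max(e^w,e)|w-\bar w|^{1/2}$ and $E|w-\bar w|\le2\eta$. The Cauchy–Schwarz inequality completes the proof. ∎

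**Lemma 3.** *Under (B.1) and (B.4), from every state, one iteration of Algorithm 1 is within total variation $Cm\eta^{1/2}$ of one ideal iteration.*

*Proof.* Let $e_n$ be the mean of $n$ independent copies of a centred vector with $L^\ell$ norm at most $\ell\sigma$. Symmetrization, the Kahane–Khintchine inequality and Minkowski's inequality bound the $L^\ell$ norm of $e_n$ by $2\ell^{3/2}\sigma n^{-1/2}$. If $n\ge30\ell^3\sigma^2/d^2$, this is at most $d/e$, and therefore

$$E\{\|e_n\|I(\|e_n\|>d)\}\le d\eta,\qquad{\rm pr}(\|e_n\|>d)\le\eta.\tag{7}$$

By (3), this applies to $\hat g$ with $d=a$, and to $\hat\Delta$ with $d=a'=(1+|\Delta|)/(10\ell)$.

*Step (i).* Except with probability $\eta$, $|\tilde\Delta-\Delta|\le a'$. Condition on such a pilot.

If $|\tilde\Delta|>2\ell$, then $|\Delta|\ge\ell$ and $\Delta$ has the sign of $\tilde\Delta$. The decision then differs from Barker's with probability at most $\eta$.

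If $|\tilde\Delta|\le2\ell$, then $1+|\Delta|\le3\ell$, so $a'<1/2$. Thus $|w|\le1/2$, and (7) gives $E(|W|-1)_+\le\eta$. Under $e^w\varrho$ the odds of moving are $e^{-\tilde\Delta}e^{\tilde\Delta-\Delta}=e^{-\Delta}$, which are Barker's odds. Apply Lemma 2 and sum over the $m$ updates.

*Step (ii), the centre $v$.* Put $R_j=\|\nabla U(v_j)+(v_j-y)/\epsilon\|$, and let $\varepsilon_j$ be the norm of the error in $\hat g(v_j)$. Since $\|v_{j+1}-v_j\|\le\epsilon(R_j+\varepsilon_j)$ and $L\epsilon\le1/20$,

$$R_{j+1}=\|\nabla U(v_{j+1})-\hat g(v_j)\|\le R_j/20+21\varepsilon_j/20.$$

Consequently,

$$R_k\le20^{-k}R_0+\frac{21}{19}a+\frac{21}{20}\sum_{j<k}20^{-(k-1-j)}\varepsilon_jI(\varepsilon_j>a).$$

By the choice of $k$, the first term is at most $a/4$ except with probability $\eta$. Given $k$, the last term has mean at most $21a\eta/19$. Markov's inequality gives $R_k\le2a$ except with probability $3\eta$. Condition on such a $v$.

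*Step (ii), the rejection.* Put $V(x)=U(x,\gamma)+\langle v-y,x\rangle/\epsilon$, so that $\|\nabla V(x)\|\le2a+L\|x-v\|$. Integration over $\phi$ gives $w=V(x_0)-V(x_b)$. Under the normalized law $e^w\varrho$, the output $x_b$ therefore has density proportional to

$$\exp\{-V(x)-\|x-v\|^2/(2\epsilon)\}\propto\exp\{-U(x,\gamma)-\|x-y\|^2/(2\epsilon)\},$$

which is the ideal law. It remains to check the hypotheses of Lemma 2.

For fixed $\phi$, we have $x_\phi=v+\epsilon^{1/2}Z$ and $dx_\phi/d\phi=\epsilon^{1/2}Z'$, with $Z,Z'$ independent standard normal vectors. Jensen's inequality in $\phi$, followed by integration over $Z'$, gives

$$Ee^{2w}\le E\exp\{2b^2\epsilon\|\nabla V(x_\phi)\|^2\}\le e^{16b^2\epsilon a^2}(1-8b^2L^2\epsilon^2)^{-p/2}\le2.$$

Let $\varepsilon$ be the norm of the error in $\hat g(x_\phi)$. Given $Z$ and that error, $W$ is centred normal with standard deviation

$$s\le b\epsilon^{1/2}(2a+L\epsilon^{1/2}\|Z\|+\varepsilon).$$

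Put $z_0=p^{1/2}+(2\ell)^{1/2}$. By (2), $b\epsilon^{1/2}(3a+L\epsilon^{1/2}z_0)\le s_0=(2\ell)^{-1/2}$. Gaussian concentration gives $E(\|Z\|-z_0)_+\le\eta$. Together with (7), this yields

$$E(s-s_0)_+\le b\epsilon^{1/2}a\eta+bL\epsilon\eta\le\eta.$$

Hence $E(|W|-1)_+\le\int_1^\infty2e^{-\ell x^2}dx+\eta\le2\eta$, and Lemma 2 applies. ∎

*Part (i).* Let $K_t$ be the ideal kernel. By data processing, the ideal step (ii) decreases $\mathcal D(\nu\|\pi)$ by at least $I_1$. By (B.3), applied conditionally on $\theta$, the ideal step (i) decreases it by at least $\omega I_2$. Convexity, the identity $r_t\omega=(1-r_t)L\epsilon_t$ and Lemma 1 give

$$\mathcal D(\nu K_t\|\pi)\le\mathcal D(\nu\|\pi)-(1-r_t)(I_1+L\epsilon_tI_2)\le(1-\lambda_t)\mathcal D(\nu\|\pi).\tag{8}$$

By Lemma 3, the algorithm and the ideal chain can be coupled to agree up to time $t$, except with probability $\delta_t$. Part (i) follows, because $\lambda_t$ is nonincreasing and total variation is at most $\mathcal D^{1/2}$.

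*Part (ii).* Inequality (8) holds for $\chi^2$ in both cases, by the linearization used in §A.2. So $K_s$ has norm at most $1-\lambda_s/2$ on centred functions in $L^2(\pi)$. Summing covariances, the average has variance at most $4\,{\rm var}_\pi(\rho)/(\lambda_{t+T}T)$ under the ideal chain started from $\pi$.

Between times $t$ and $t+T$, the path law of the algorithm is within total variation $\mathcal D_0^{1/2}e^{-t\lambda_t/2}+\delta_{t+T}$ of the path law of that chain. Chebyshev's inequality gives the claim.

*Part (iii).* Here $\sum_te^{-\ell_t/2}<\infty$ and $\lambda_t\asymp1/\log t$. Given $\delta>0$, choose $s$ with $Cm\sum_{t>s}e^{-\ell_t/2}<\delta$. Both steps preserve absolute continuity, so $\nu_s$ is within $\delta$ of a law whose density with respect to $\pi$ is bounded.

Start the ideal chain from that law at time $s$. By Lemma 3 and (8), there is a $t_0$ such that the entire path of the algorithm after $t_0$ is within total variation $3\delta$ of the path of the ideal chain started from $\pi$. For the latter, averages have variance $O(\log T/T)$, with a constant independent of $\delta$. The first $t_0$ terms contribute $O_p(1/T)$. Since $\delta$ is arbitrary, both claims follow. ∎

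### A.4. Proof of Theorem 2

*Part (i).* We first bound the effect of capping $k$. Translation invariance of Lebesgue measure and (B.1) give $E_\pi\exp\langle z,\nabla U\rangle\le\exp(L\|z\|^2/2)$ for all $z$. Averaging over $z\sim N\{0,I_p/(2L)\}$ gives $E_\pi\exp\{\|\nabla U\|^2/(4L)\}\le2^{p/2}$.

Along the ideal chain the KL divergence never exceeds $H$. The entropy inequality therefore gives $E\|\nabla U\|^2\le4L(p+H)$, and so $E(\epsilon R_0^2)\le2(p+H)$.

If the batch that determines $k$ has error at most $a$, the cap binds only when $R_0>20^\ell a/5$. By Markov's inequality, this has probability at most $C(p+H)e^{-\ell}$ under the ideal chain. The coupling of §A.3 then bounds the error at $t=\lceil\Lambda/\lambda\rceil$ by

$$\delta+Ct(m+p+H)e^{-\ell/2}.$$

Since $t\le C\Lambda\kappa(\ell p^{1/2}+\tau)$ and $m\le\tau$, this is at most $2\delta$ for the stated $\ell$.

As $t\le2\Lambda/\lambda$, the expected numbers of latent updates and of $\theta$ updates are $trm\le42\kappa\tau\Lambda$ and $t(1-r)\le42\Lambda/(\alpha\epsilon)$. By Lemma 2, they read on average at most $(1+2e^2)n_2$ and $(1+\ell+2e^2)n_1$ observations each. Substitution of (2) and (3) proves the bound.

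*Part (ii).* We may take $p=1$, since known independent $N(0,1/\alpha)$ coordinates can be appended.

We first show that Barker's chain for $N(0,1)$, with increments uniform on $[-h,h]$ and $h\le1$, has spectral gap at least $c_0h^2$ for an absolute constant $c_0>0$. Its Dirichlet form satisfies

$$\mathcal E(f)\ge\frac1{8h}\iint_{|x-x'|\le h}\{f(x)-f(x')\}^2\min\{\varphi(x),\varphi(x')\}\,dx\,dx',$$

where $\varphi$ is the standard normal density. Let $J_x$ be the interval of length $h$ centred at $x-h\bar x/2$, with $\bar x$ the clipping of $x$ to $[-1,1]$. Every $x'\in J_x$ has $|x-x'|\le h$ and $\varphi(x')\ge e^{-2}\varphi(x)$. Let $\tilde f(x)$ be the average of $f$ against a fixed smooth bump rescaled to $J_x$. By Cauchy–Schwarz,

$$\{f(x)-\tilde f(x)\}^2+h^2\tilde f'(x)^2\le\frac Ch\int_{J_x}\{f(x')-f(x)\}^2dx'.$$

Integrating against $\varphi$ and applying the Gaussian Poincaré inequality to $\tilde f$ gives ${\rm var}(f)\le C\mathcal E(f)/h^2$, as required.

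Now let $\mathcal S=\mathbb R$, $\mu=(2\alpha)^{-1/2}$ and

$$U_\pm(\theta,\gamma)=L(\theta-\gamma)^2/2+\alpha(\gamma\mp\mu)^2.$$

Let $Q$ have increments uniform on $[-h,h]$, with $h^2=1/(c_0L\tau)$. The marginal of $\theta$ is normal with variance at most $1/\alpha$, and $\pi_\theta$ is normal with precision in $[L,2L]$. For $\tau\ge2/c_0$, conditions (B.1)–(B.3) hold with $m=1$ and $\omega=1/\tau$. The law $\nu_0$ obtained by replacing $\mu$ with $0$ has $\chi^2$ divergence $e-1$ from each target.

Answer gradient queries exactly; the answers are the same for both targets. Answer queries for $\Delta$ with added $N(0,\sigma_2^2)$ noise. The two means differ by at most $4\alpha\mu h$, so each query adds at most $4/(c_0\kappa\tau\sigma_2^2)$ to the KL divergence between the two transcripts.

The targets are more than $0.68$ apart in total variation, so the two output laws are at least $0.48$ apart. Pinsker's inequality then forces at least $c\kappa\tau\sigma_2^2$ queries on average.

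For the other term, which is known (Chatterji et al., 2022), let $\mathcal S$ be a single point and $U_\pm=\alpha(\theta\mp\alpha^{-1/2})^2/2$. Take $\nu_0=N(0,1/\alpha)$ and $N(0,\sigma_1^2)$ gradient noise. Each query adds $2\alpha/\sigma_1^2$, and the same argument gives $c\sigma_1^2/\alpha$. The larger of the two bounds is at least half their sum. ∎

### A.5. Proof of Theorem 3

The proof of Theorem 1 uses (B.2) and (B.3) only through (8), so it suffices to prove (8). We use a decomposition argument in the manner of Madras & Randall (2002) and Qin (2023).

Let $f=d\nu/d\pi$, $g=E_\pi(f\mid\gamma)$ and $V=E_\pi(f-g)^2$. Let $\mathcal E$ be the Dirichlet form of the ideal latent update. Applying (F2) within each model gives $V\le(1+\alpha\epsilon)I_1/(\alpha\epsilon)$. Since $P_\theta$ is positive semidefinite, $\bar\omega\le1$ and

$$\bar\omega\,{\rm var}(g)\le\mathcal E(g)\le2\mathcal E(f)+2\mathcal E(f-g)\le2\mathcal E(f)+2V.$$

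Therefore

$${\rm var}(f)=V+{\rm var}(g)\le\frac{4\{I_1+\mathcal E(f)\}}{\alpha\epsilon\bar\omega}.$$

The two ideal steps decrease $\chi^2$ by at least $\mathcal E(f)$ and $I_1$, and each is chosen with probability $1/2$. This gives the contraction in (8) with $\lambda_t=\alpha\bar\omega\epsilon_t/8$. ∎

### A.6. Proof of Proposition 1

Let $\bar Y$ be the batch mean and $B=\frac12\log(N+1)$. Given $\theta$ and the replicated batch, $\gamma=1$ has log odds $N\theta\bar Y-B$. With $\bar\gamma$ the mean of the $m$ draws, the update is

$$\theta'=\theta+\frac\epsilon2\{-(N+1)\theta+N\bar Y\bar\gamma\}+\epsilon^{1/2}\xi.$$

Its mean drift is $-\epsilon\bar F'(\theta)/2$, where

$$\bar F(\theta)=(N+1)\theta^2/2-E\log(1+e^{N\theta\bar Y-B}).$$

For $\epsilon<2/(N+1)$, the chain is a contracting Gaussian autoregression with a bounded perturbation, and so it is ergodic. Unrolling the recursion writes a stationary draw as a term bounded by $1$ plus a normal variable of variance at most $2/(N+1)$. The invariant laws $\mu_\epsilon$ are therefore relatively compact in $W_2$.

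Stationarity and Taylor expansion give $\int(\psi''-\bar F'\psi')\,d\mu_\epsilon\to0$ for all $\psi\in C_c^\infty$. The only probability solution of the limiting equation on $\mathbb R$ is $\mu_0\propto e^{-\bar F}$. Hence $\mu_\epsilon\to\mu_0$ in $W_2$.

Now $-B\le\log(1+e^{x-B})-x_+\le\log2$, and $\bar Y$ is symmetric. The density of $\mu_0$ is thus within a factor $2(N+1)^{1/2}$ of the density proportional to

$$\exp\{-(N+1)(|\theta|-d_n)^2/2\},\qquad d_n=\frac N{N+1}E\bar Y_+\asymp n^{-1/2}.$$

It follows that $\big||\theta|-d_n\big|\le2(\log N/N)^{1/2}=o(d_n)$ with $\mu_0$-probability tending to one. This gives the Wasserstein bound.

Finally, $n^{1/2}\bar Y$ is asymptotically standard normal and independent of $\theta$, while $N|\theta|n^{-1/2}\asymp N/n\gg B$. The log odds therefore diverge in absolute value, and each sign has limiting probability $1/2$. ∎
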